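\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Simpler proofs for bounds on heterogeneous treatment effects\\ under informative censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients who leave a clinical study early may differ in prognosis from those who stay, and the conditional average treatment effect (CATE) on survival time is then not identified. Wang et al.\ (2025) bound the CATE in this setting and estimate the bounds with their SurvB-learner. In this paper, we give short, self-contained proofs of their three theorems: validity of the bounds, double robustness, and quasi-oracle efficiency. Validity follows from one expression for the mean time lost to censoring. For estimation, we show that the three pseudo-outcomes of the SurvB-learner are a single classical pseudo-outcome, applied to an imputed survival time. Its bias is a product of two errors, which gives the other two theorems for all bounds at once. We finally determine which version of the cited stability assumption the efficiency theorem needs.
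\end{abstract}

\section{Introduction}

When a patient drops out of a trial, the record shows only that the event came no earlier than the last contact. If the reason for leaving is tied to prognosis, the remaining patients cannot tell us how much time is missing. \citet{wang} therefore let the analyst supply an upper limit on the \emph{mean} of the missing time. Their main result (Theorem~5.1) turns this limit into bounds on the conditional average treatment effect (CATE). They then estimate the bounds with the SurvB-learner, for which they establish double robustness (Theorem~6.1) and quasi-oracle efficiency (Theorem~6.4).

Their proofs keep censored and uncensored patients in separate terms throughout. Validity of the bounds goes through a decomposition of the CATE by censoring status. Double robustness takes nine verifications, since three pseudo-outcomes are each checked under three specifications. The risk bound expands and squares the remainder for one of the three bounds and relies on an external oracle inequality.

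In this paper, we add the two groups together \emph{before} taking expectations. Each bound is then the conditional mean of one observed variable, and the SurvB-learner is the ordinary doubly robust learner for that variable. For the validity theorem, whose original proof is already short, this removes the decomposition step. For the two estimation theorems, it removes nearly all of the computation. The complete argument is Appendix~\ref{app:proofs}, and it invokes no result of \citep{wang} and no oracle inequality.

Our \textbf{contributions} are as follows. (1)~We prove the CATE bounds through an exact formula for their slack. (2)~We derive double robustness and quasi-oracle efficiency from one identity, with explicit constants and no case distinction. (3)~We resolve an ambiguity in the stability hypothesis of the efficiency theorem (Appendix~\ref{app:stability}); the proofs do not depend on this part.

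\section{Related work}

The tools we use are classical and come from three lines of work.

\textbf{Worst-case bounds:} Replacing unobserved outcomes by extreme values goes back to \citet{peterson} for censored times and to \citet{manski} and \citet{horowitz} for treatment effects. The shortest argument we know places the outcome between two observed variables and averages; see \citep[Section~6.1]{honavar} for a recent account. Our validity proof is a version of this idea for a constraint that holds only in the mean. $\Rightarrow$ \emph{The patient-by-patient argument covers the conservative bound of \citep{wang}, but an individual patient may outlive the domain-knowledge limit.}

\textbf{Doubly robust learners:} Augmented inverse probability weighting (AIPW) is due to \citet{robins}, and the product form of its bias is well known. \citet{kennedy20,kennedy23} analyzes the DR-learner, which regresses AIPW pseudo-outcomes on covariates. We take two devices from \citep{kennedy20}: shifting the response by its bias at the target point, and using independent samples to factor the nuisance errors. $\Rightarrow$ \emph{Both steps are short, and we carry them out in full.}

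\textbf{Estimating bounds under informative dropout:} \citet{rubinstein} give influence-function estimators of bounds on average effects with informatively missing outcomes. The closest work is \citep{wang}, to which the bounds, the learner, and the three theorems below are due. $\Rightarrow$ \emph{Our contribution to these theorems is their proof.}

\textbf{Research gap:} Appendix~D of \citep{wang} cancels terms within each censoring group but does not combine the groups. We are not aware of an earlier proof that reduces the SurvB-learner to a single AIPW pseudo-outcome.

\section{Problem setup}

\textbf{Data:} A patient has covariates $X\in\mathcal X\subseteq\mathbb R^p$, a discrete treatment $A$, an event time $T$, and a censoring time $C$, with $T,C\in[0,\tmax]$. We observe i.i.d.\ copies of $Z=(X,A,\tilde T,\Delta)$, where $\tilde T=\min\{T,C\}$ and $\Delta=\one(C\le T)$. The dependence between $T$ and $C$ is unrestricted.

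\textbf{Causal estimand:} With $T(a)$ the potential event time, put $\tau_a(x)=\E[T(a)\mid X=x]$. The CATE is $\tau_{a_1,a_2}(x)=\tau_{a_1}(x)-\tau_{a_2}(x)$.

\textbf{Key definitions:} Write $\E_{x,a}$ for expectation given $X=x$, $A=a$, and let
\[
\pi=\mathbb P(A=a\mid X=x),\quad \xi=\E_{x,a}[\Delta],\quad
\nu_\delta=\E_{x,a}[\tilde T\mid\Delta=\delta],\quad
\gamma^\star=\E_{x,a}[T-\tilde T\mid\Delta=1].
\]
These are functions of $(x,a)$, and we omit the arguments when they are clear. Where $\xi=0$, we set $\gamma^\star=0$ and let $\nu_1$ be any value in $[0,\tmax]$. A \emph{sensitivity function} is a function $\gamma(x,a)$ with
\begin{equation}\label{eq:gamma}
\gamma^\star\le\gamma\le\tmax-\nu_1 .
\end{equation}

\textbf{Identifiability:} We work under the conditions of \citep{wang}.

\begin{assumption}\label{ass:causal}
For every $x$ and $a$: (i)~$T=T(a)$ when $A=a$; (ii)~$0<\pi<1$; (iii)~$T(a)\indep A\mid X$; (iv)~$\xi<1$.
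\end{assumption}

Consistency~(i) is written in the form that the proofs in \citep{wang} use. Condition~(iv) serves only to define $\nu_0$.

\section{Our approach: the bounds as means of imputed times}

\textbf{Lower bound:} The lower bound of \citep{wang} for $\tau_a(x)$ is
\begin{equation}\label{eq:lower}
\mu^-=\E_{x,a}[\tilde T]=(1-\xi)\nu_0+\xi\nu_1 .
\end{equation}

\textbf{Upper bound:} Their upper bound is
\begin{equation}\label{eq:upper}
\mu^+=\mu^-+\xi\gamma .
\end{equation}
In \textbf{Case~1} (domain knowledge), $\gamma$ is a known function satisfying \eqref{eq:gamma}. In \textbf{Case~2} (conservative), $\gamma=\tmax-\nu_1$, which satisfies \eqref{eq:gamma} because $T\le\tmax$; here $\mu^+=(1-\xi)\nu_0+\xi\tmax$.

\textbf{One form for all three:} Fix $a$. We replace each censored time $t$ by $g(t)=bt+c$, where
\[
(b,c)=(1,0)\ \text{for }\mu^-,\qquad
(b,c)=(1,\gamma(X,a))\ \text{in Case~1},\qquad
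(b,c)=(0,\tmax)\ \text{in Case~2}.
\]
Since $g$ is affine, the imputed time and its conditional mean are
\begin{equation}\label{eq:Y}
Y=(1-\Delta)\tilde T+\Delta\, g(\tilde T),\qquad
m(x):=\E_{x,a}[Y]=(1-\xi)\nu_0+\xi\, g(\nu_1).
\end{equation}
Thus $m$ is the chosen bound, and any statement about $m$ covers all three.

\section{Validity of the bounds for the CATE}

We begin with the main result of \citep{wang}.

\begin{theorem}[{\citep[Theorem~5.1]{wang}}]\label{thm:bounds}
Under Assumption~\ref{ass:causal}, in both Case~1 and Case~2,
\[
\mu^-(x,a_1)-\mu^+(x,a_2)\;\le\;\tau_{a_1,a_2}(x)\;\le\;\mu^+(x,a_1)-\mu^-(x,a_2).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

The proof computes the slack exactly. It shows that the lower bound, which is the one that certifies a benefit, needs $\gamma\ge\gamma^\star$ only in the comparison arm $a_2$. The width $\mu^+-\mu^-=\xi\gamma$ of \citep[Proposition~5.2]{wang} can be read off from \eqref{eq:upper}.

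\section{SurvB-learner: a DR-learner for the imputed time}

\subsection{Overview of the SurvB-learner}

The first stage produces estimates $\hat\nu_0,\hat\nu_1$ and estimated probabilities $\hat\xi\in[0,1]$ and $\hat\pi\in(0,1]$. For an observation $Z$ independent of the training data, evaluate them at $(X,a)$ and put
\[
w=\one(A=a)/\hat\pi,\qquad I_\delta=\one(\Delta=\delta),\qquad \hat q_0=1-\hat\xi,\qquad \hat q_1=\hat\xi .
\]
The three pseudo-outcomes in \citep[Section~6.1]{wang} are, term for term, $\hat\phi=B_0+bB_1+cD$, where
\begin{equation}\label{eq:blocks}
B_\delta=wI_\delta(\tilde T-\hat\nu_\delta)+\hat\nu_\delta\hat q_\delta+w\hat\nu_\delta(I_\delta-\hat q_\delta),
\qquad D=w(\Delta-\hat\xi)+\hat\xi .
\end{equation}
The second stage applies a regression method $\hat\E_n$ and returns $\hat\mu(x)=\hat\E_n[\hat\phi\mid X=x]$.

Let $\hat m=(1-\hat\xi)\hat\nu_0+\hat\xi\, g(\hat\nu_1)$ be the plug-in estimate of $m$.

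\begin{lemma}\label{lem:aipw}
We have $\hat\phi=wY+(1-w)\hat m$. Consequently, with the training data held fixed,
\begin{equation}\label{eq:bias}
r(x):=\E[\hat\phi\mid X=x]-m(x)=\frac{(\hat\pi-\pi)(\hat m-m)}{\hat\pi}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aipw}.
\end{proof}

\subsection{Theoretical properties}

\begin{theorem}[{Consistency and double robustness; \citep[Theorem~6.1]{wang}}]\label{thm:dr}
For each of the three bounds, $\E[\hat\phi\mid X=x]=m(x)$ whenever $\hat\pi=\pi$, and also whenever $(\hat\nu_0,\hat\nu_1,\hat\xi)=(\nu_0,\nu_1,\xi)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dr}.
\end{proof}

For the risk bound, fix $x$ and take independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. Fit $(\hat\nu_0,\hat\nu_1,\hat\xi)$ on $\mathcal D_1$, $\hat\pi$ on $\mathcal D_2$, and $\hat\E_n$ on $\mathcal D_3$. Write $\|U\|=(\E U^2)^{1/2}$, and let $\rho_s=n^{-2s/(2s+p)}$ be the minimax rate for $s$-smooth regression. Let $\phi$ be the pseudo-outcome built from the true nuisance functions. The \emph{oracle risk} is
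\[
R=\big\|\hat\E_n[\phi\mid X=x]-m(x)\big\|^2 .
\]

\begin{assumption}[Rates and boundedness]\label{ass:rates}
We have $\hat\pi>\varepsilon$ for a constant $\varepsilon>0$ and, at $(x,a)$,
\[
\|\hat\nu_\delta-\nu_\delta\|^2\lesssim\rho_\alpha,\qquad
\|\hat\xi-\xi\|^2\lesssim\rho_\beta,\qquad
\|\hat\pi-\pi\|^2\lesssim\rho_\zeta,\qquad
R\lesssim\rho_\eta .
\]
\end{assumption}

The smoothness hypotheses of \citep{wang} enter only through these rates.\footnote{As in \citep[Lemma~D.1]{wang}, the second-stage rate refers to the oracle regression, whose target is $\mu^\pm$. Smoothness of $\tau_a$ alone would not provide it: if $T\equiv2$ and $C\in\{1,3\}$, then $\tau_a$ is constant while $\mu^-=2-\xi$ is as rough as $\xi$.} Their bound on $|\hat\mu|$ and their rate for an initial CATE estimator are not needed.

\begin{assumption}[{Stability; the conditions of \citep[Theorem~1]{kennedy20}}]\label{ass:stable}
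There is a constant $K$ such that, for responses $V,V'$:
(i)~$\hat\E_n[V+t\mid X=x]=\hat\E_n[V\mid X=x]+t$ for each constant $t$;
(ii)~if $\E[V\mid X=x]=\E[V'\mid X=x]$, then the mean squared error of $\hat\E_n$ at $x$ for $V$ is at most $K$ times that for $V'$.
\end{assumption}

\citet{wang} assume Kennedy's stability condition without stating it. Assumption~\ref{ass:stable} is the version behind the mean squared error inequality that their proof uses. The journal article \citep{kennedy23}, which they cite, defines stability differently, and Appendix~\ref{app:stability} shows that the theorem is false under that definition alone.

\begin{theorem}[{Quasi-oracle efficiency; \citep[Theorem~6.4]{wang}}]\label{thm:rate}
If $\hat\pi>\varepsilon$ and Assumption~\ref{ass:stable} holds, then, for each of the three bounds,
\begin{equation}\label{eq:explicit}
\|\hat\mu(x)-m(x)\|\le\sqrt{KR}+\frac{\|\hat\pi-\pi\|}{\varepsilon}
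\Big(\|\hat\nu_0-\nu_0\|+b\,\|\hat\nu_1-\nu_1\|+\tmax\|\hat\xi-\xi\|\Big).
\end{equation}
In particular, under Assumption~\ref{ass:rates},
\begin{equation}\label{eq:rate}
\E\big[(\hat\mu(x)-m(x))^2\big]\lesssim\rho_\eta+\rho_\zeta\rho_\beta+\rho_\zeta\rho_\alpha .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Inequality~\eqref{eq:explicit} also gives the general bound of \citep[Lemma~D.1]{wang}, now with constants. The corresponding statements for the CATE bounds follow by linearity and the triangle inequality.

\medskip
\textbf{Conclusion:} After imputation, the bounds of \citep{wang} are ordinary regression functions and the SurvB-learner is an ordinary DR-learner. The censoring model affects its bias only through the plug-in error $\hat m-m$.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

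Assumption~\ref{ass:causal} gives $\tau_a(x)=\E_{x,a}[T]$. The lost time $T-\tilde T$ is nonnegative and vanishes unless $\Delta=1$, so $\tau_a-\mu^-=\E_{x,a}[T-\tilde T]=\xi\gamma^\star\ge0$. By \eqref{eq:upper} and \eqref{eq:gamma},
\[
\tau_{a_1,a_2}(x)-\{\mu^-(x,a_1)-\mu^+(x,a_2)\}
=[\xi\gamma^\star](x,a_1)+[\xi(\gamma-\gamma^\star)](x,a_2)\ge0 .
\]
Exchanging $a_1$ and $a_2$ gives the upper bound. \qed

\subsection{Proof of Lemma~\ref{lem:aipw}}\label{app:aipw}

The two terms $wI_\delta\hat\nu_\delta$ in \eqref{eq:blocks} cancel, leaving
\[
B_\delta=w\,I_\delta\tilde T+(1-w)\,\hat q_\delta\hat\nu_\delta,\qquad D=w\,\Delta+(1-w)\,\hat\xi .
\]
In $B_0+bB_1+cD$, the coefficients of $w$ add up to $Y$ and those of $1-w$ add up to $\hat m$. Given $X=x$, the mean of $w$ is $\pi/\hat\pi$ and the mean of $wY$ is $m\pi/\hat\pi$. Hence $r(x)=(1-\pi/\hat\pi)(\hat m-m)$. \qed

\subsection{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

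The first condition makes the factor $\hat\pi-\pi$ in \eqref{eq:bias} zero. The second makes $\hat m-m$ zero. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Condition on $\mathcal D_1,\mathcal D_2$, so that $r(x)$ is a constant. By Lemma~\ref{lem:aipw}, the responses $\hat\phi-r(x)$ and $\phi$ both have conditional mean $m(x)$ at $x$. By Assumption~\ref{ass:stable}(i),
\[
\hat\mu(x)-m(x)=\big\{\hat\E_n[\hat\phi-r(x)\mid X=x]-m(x)\big\}+r(x),
\]
and by (ii) the term in braces has conditional second moment at most $KR$. Therefore $\|\hat\mu(x)-m(x)\|\le\sqrt{KR}+\|r(x)\|$.

It remains to bound $r(x)$. Subtracting the definitions of $\hat m$ and $m$ gives
\[
\hat m-m=(1-\hat\xi)(\hat\nu_0-\nu_0)+b\,\hat\xi(\hat\nu_1-\nu_1)+(\hat\xi-\xi)\{g(\nu_1)-\nu_0\}.
\]
Here $\hat\xi\in[0,1]$ and $\nu_0\in[0,\tmax]$, and \eqref{eq:gamma} ensures $g(\nu_1)\in[0,\tmax]$. Since $\hat\pi$ and $\hat m$ come from independent samples, \eqref{eq:bias} yields
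\begin{equation}\label{eq:r}
\|r(x)\|\le\frac{\|\hat\pi-\pi\|\,\|\hat m-m\|}{\varepsilon}
\le\frac{\|\hat\pi-\pi\|}{\varepsilon}\Big(\|\hat\nu_0-\nu_0\|+b\,\|\hat\nu_1-\nu_1\|+\tmax\|\hat\xi-\xi\|\Big).
\end{equation}
This proves \eqref{eq:explicit}. Squaring and inserting the rates gives \eqref{eq:rate}. \qed

\section{The stability assumption}\label{app:stability}

This appendix explains our reading of the hypothesis of Theorem~\ref{thm:rate}. Definition~1 of the journal article \citep{kennedy23} calls $\hat\E_n$ stable at $x$, for the response $\phi$ and a distance $d$, if
\begin{equation}\label{eq:journal}
\hat\E_n[\hat f\mid X=x]-\hat\E_n[\phi\mid X=x]-\hat\E_n[\hat h(X)\mid X=x]=o_{\mathbb P}(\sqrt R)
\end{equation}
whenever an independently trained estimate $\hat f$ has $d(\hat f,\phi)\to0$ in probability. Here $\hat h(X)$ is the mean of $\hat f-\phi$ given $X$ and the training data.

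The standard examples are linear smoothers $\hat\E_n[V\mid X=x]=\sum_i\ell_iV_i$, whose weights depend only on $x$ and the covariates $X_1,\dots,X_n$ in $\mathcal D_3$. Condition~\eqref{eq:journal} does not control the smoothed bias $\sum_i\ell_i\hat h(X_i)$, and the smoother can amplify it.

\subsection{The journal definition alone does not suffice}

\begin{proposition}
There is an example in which Assumptions~\ref{ass:causal} and~\ref{ass:rates} hold, all true nuisance functions are constant, $\hat\mu$ is bounded, and $\hat\E_n$ is a linear smoother that attains the minimax rate and satisfies \eqref{eq:journal} for the supremum distance, but \eqref{eq:rate} fails.
\end{proposition}

\begin{proof}
Take $p=1$, $x=0$, $\eta=1$, and $\alpha=\beta=\zeta=1/4$, so that the right side of \eqref{eq:rate} is $3n^{-2/3}$. Let $X$ be uniform on $[0,1]$, let $A$ be an independent fair coin, and let $T(a)\equiv1$ and $C\equiv\tmax=2$. Then $\xi=0$ and $m=\phi=1$. Divide $[0,1]$ into $2n$ equal intervals and let the function $s$ alternate between $1$ and $-1$ on them. Put $s_i=s(X_i)$, and denote sample averages by bars.

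\emph{Second stage.} Let $k=\lceil n^{2/3}\rceil$. Set $u_i=1/k$ for the $k$ smallest $X_i$ and $u_i=0$ otherwise, and define
\[
\ell_i=(1+n^{-1/3})u_i+n^{-5/6}(s_i-\bar s).
\]
Then $\sum\ell_i=1+n^{-1/3}$, $\sum\ell_i^2\le10n^{-2/3}$, and $\sum|\ell_i|\le2+n^{1/6}$. In particular, $R=n^{-2/3}$. Given the covariates and the training data, the left side of \eqref{eq:journal} is a sum of independent centered terms with variance at most $10R\sup|\hat f-\phi|^2$. So \eqref{eq:journal} holds.

The smoother has risk $O(n^{-2/3})$ for every bounded response $V$ with a Lipschitz regression function. Indeed, the first part of the weights has mean squared error $O(1/k+\E X_{(k)}^2+n^{-2/3})=O(n^{-2/3})$. The second part contributes $n^{1/6}(\overline{sV}-\bar s\,\bar V)$. This has second moment $O(n^{1/3}/n)$, because $\E\bar s^2=1/n$ and, by pairing adjacent intervals, $\E[s(X)V]=O(1/n)$.

\emph{First stage.} With $e=n^{-1/6}/4$, take $\hat\xi=0$, $\hat\nu_1=\nu_1=1$, $\hat\nu_0=1+es$, and $\hat\pi=1/(2-2e)\in(1/2,2/3]$. All squared errors are $O(n^{-1/3})$, as required. Lemma~\ref{lem:aipw} gives $\hat\phi=1+(1-w)es$ and $r=e^2s$. Thus $|\hat\phi-\phi|\le e\to0$ and $|\hat\mu(0)|\le3$. However,
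\[
\E\hat\mu(0)-1=n^{-1/3}+e^2\,\E\sum_i\ell_is_i\ \ge\ e^2\{n^{1/6}(1-1/n)-2\}\ \sim\ n^{-1/6}/16 .
\]
The risk is therefore at least of order $n^{-1/3}$.
\end{proof}

\subsection{Linear smoothers with bounded weights}

Assumption~\ref{ass:stable}(ii) is strong, since it compares responses through their means at one point. For linear smoothers, it can be replaced by a bound on $\sum|\ell_i|$. The next statement is a mean squared error version of the standard argument \citep{kennedy23,sandqvist}.

\begin{proposition}
Let $\hat\E_n$ be a linear smoother with $\sum|\ell_i|\le L$ for a constant $L$ and with $\E\sum\ell_i^2\lesssim\rho_\eta$. Suppose that $\hat\nu_\delta\in[0,\tmax]$ and that Assumption~\ref{ass:rates} holds, with its conditions on the nuisance estimates uniform over $\mathcal X$. Then \eqref{eq:rate} holds without Assumption~\ref{ass:stable}.
\end{proposition}

\begin{proof}
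Put $U_i=\hat\phi(Z_i)-m(X_i)-r(X_i)$, so that
\[
\hat\mu(x)-m(x)=\sum_i\ell_iU_i+\Big\{\sum_i\ell_im(X_i)-m(x)\Big\}+\sum_i\ell_ir(X_i).
\]
Given the covariates and the training data, the $U_i$ are independent, centered, and bounded in terms of $\tmax$ and $\varepsilon$. The first term thus has second moment $\lesssim\E\sum\ell_i^2\lesssim\rho_\eta$. The second term is the mean of the oracle error given the covariates, so its norm is at most $\sqrt R$. The function $r$ is independent of $\mathcal D_3$, so Minkowski's inequality given the covariates bounds the norm of the third term by $L\sup_{x'}\|r(x')\|$. Now apply \eqref{eq:r}, whose derivation did not use stability.
\end{proof}

\end{document}
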